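# Locating a service facility and a rapid transit line for all speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility and a rapid transit line (highway) of fixed length are to be placed in the plane so that the total weighted $L_1$ travel time of $n$ clients is minimum. We ask how many different locations are needed to have an optimal one for every speed of the highway, and we prove that the answer is $\Theta(n^2)$ in the worst case. We also give an algorithm that solves the problem for all speeds in $O(n^3\log n)$ time. Finally, we show that the solution can be more sensitive to the length than to the speed. If the length is fixed and the speed varies, the set of clients using an optimal highway can always be taken from a family of $O(n^2)$ sets. If the speed is fixed at $\sqrt2$ and the length varies, $\Theta(n^3)$ sets are needed in the worst case. Both lower bounds use clients of unequal weights.

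*Keywords:* Facility location; Time distance; Parametric optimization; Sensitivity analysis.

## 1 Introduction

Consider a planner who must place a service facility together with a rapid transit line, or highway, leading to it. Clients walk at unit speed in the $L_1$ metric. The highway is a segment of prescribed length and free orientation, which can be entered and left only at its endpoints. The planner wants to minimize the total weighted travel time, but the vehicles have not been chosen, so the speed of the highway is still unknown. How many alternative plans have to be kept, and how can they be found?

For a known speed, this model is due to Espejo and Rodríguez-Chía [6]. Díaz-Báñez et al. [2] corrected the characterization of its optimal solutions and solved it in $O(n^3)$ time; see also [7]. The min-max criterion was studied in [3], and highways that can be entered at any point in [4]. Our question comes from the experiments of [2]. In the five-point instance examined there, the optimal location was reported to depend strongly on the length but not on the speed. More recently, Chen and Nie [1] studied the effect of the speed in a different model, with uniformly distributed trips in a square, and found that the optimal alignment switches once. We know of no earlier worst-case analysis of this dependence for a finite set of clients.

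We use the following notation. Let $S$ be a set of $n$ clients, where $p=(x_p,y_p)$ has weight $w_p>0$. Let $w(T)$ be the total weight of $T\subseteq S$, and let $r_+=\max\{r,0\}$. The facility can always be placed at an endpoint of the highway [6, 2], and we adopt this convention. A *highway* of length $\ell$ is thus a pair $h=(f,t)$ with $\|t-f\|_2=\ell$, where $f$ is the facility and $t$ is the entrance. At speed $v\ge1$ the ride takes time $c=\ell/v$, and the *cost* of $h$ is

$$\Phi_c(h)=\sum_{p\in S}w_p\min\{\|p-f\|_1,\ \|p-t\|_1+c\}.$$

The *user set* of $h$ consists of the clients with $\|p-t\|_1+c<\|p-f\|_1$. The other clients *walk*. We study the following problem.

> **The All-Speeds Facility and Highway Location problem (AFHL-problem).** Given $S$, its weights and $\ell>0$, partition $[1,\infty)$ into intervals and find, for each interval, one highway of length $\ell$ that is optimal at every speed in it.

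The known description of the region served by a highway [6] implies that there are $O(n^3)$ possible user sets. Processing each one as in Lemma 3.2 below gives $O(n^3)$ intervals in $O(n^4)$ time. The general method for parametric problems [5] would instead solve a constant number of fixed-speed instances per interval.

We prove that $O(n^2)$ user sets and $O(n^2)$ intervals always suffice (Theorem 2.4), and that they can be computed in $O(n^3\log n)$ time (Theorem 3.3). No general position is assumed. For weighted clients both quadratic bounds are tight (Theorem 4.2), whereas $\lfloor n/2\rfloor+1$ intervals suffice for equal weights. The reduction from $n^3$ to $n^2$ has no analogue for the length: at speed $\sqrt2$, there are weighted instances that need $\Omega(n^3)$ user sets as $\ell$ varies (Theorem 4.3).

**Paper organization.** In Section 2 we find a necessary condition for optimality in which the speed does not appear, and we deduce the quadratic bound. Section 3 contains the algorithm. The two lower bounds are proved in Section 4, and Section 5 lists some open questions.

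## 2 Properties of the optimal solutions

In this section and the next one, $\ell$ is fixed and $c$ ranges over $(0,\ell]$. We denote the optimal cost by $\mathrm{OPT}(c)$. For $T\subseteq S$, let

$$C_T=\min_{\|t-f\|_2=\ell}\Big(\sum_{p\notin T}w_p\|p-f\|_1+\sum_{p\in T}w_p\|p-t\|_1\Big),$$

and let $h_T$ be a highway attaining this minimum. Neither depends on $c$. A family $\mathcal F$ of subsets of $S$ is *complete* if, for every $c$, it contains the user set of some optimal highway.

**Lemma 2.1.** *If $\mathcal F$ is complete, then $\mathrm{OPT}(c)=\min_{T\in\mathcal F}\big(C_T+c\,w(T)\big)$, and $h_T$ is optimal whenever $T$ attains this minimum. In particular, the AFHL-problem has a solution with at most $|\mathcal F|$ intervals.*

**Proof.** Forcing exactly the clients of $T$ to ride gives
$$\mathrm{OPT}(c)\le\Phi_c(h_T)\le C_T+c\,w(T).$$
If $T$ is the user set of an optimal highway, then also $\mathrm{OPT}(c)\ge C_T+c\,w(T)$. Hence $\mathrm{OPT}$ is the lower envelope of $|\mathcal F|$ lines, and each line contributes at most one interval. $\square$

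Exchanging $f$ and $t$ shows that $C_T=C_{S\setminus T}$, so only sets with $w(T)\le w(S)/2$ appear on the envelope. With equal weights their lines have at most $\lfloor n/2\rfloor+1$ different slopes, which bounds the number of intervals. For arbitrary weights we need the geometry of the user sets.

Reflections in the coordinate axes and in the line $y=x$ generate eight symmetries of the problem. We treat each of the eight images of $S$ separately, so we may assume that

$$t-f=(a,b),\qquad a\ge b\ge0.$$

Let $(\bar x_p,\bar y_p)$ be the point of the rectangle $[x_f,x_t]\times[y_f,y_t]$ closest to $p$, and put $s=(x_f+y_f+x_t+y_t+c)/2$. We have $|x_p-x_f|-|x_p-x_t|=2\bar x_p-x_f-x_t$, and likewise for $y$. Therefore

$$\Phi_c(h)=\sum_{p\in S}w_p\Big(\|p-f\|_1-2(\bar x_p+\bar y_p-s)_+\Big),\tag{1}$$

and $p$ is a user if and only if $\bar x_p+\bar y_p>s$.

If $c\ge a+b$ there are no users. Otherwise we assign to $h$ a type and a *signature* $z=(\alpha,\beta,s)$:

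- *Type A*, if $c<a-b$. Then $\alpha=s-y_t$ and $\beta=s-y_f$.
- *Type B*, if $a-b\le c<a+b$. Then $\alpha=s-y_t$ and $\beta=s-x_t$.

Translations preserve the type. The signature gives the positions of the two half-lines and the diagonal segment that separate users from walkers. The next lemma restates the description of this boundary given in [6, 7].

**Lemma 2.2.**

*(a) For type A, a client $p$ is a user if and only if $x_p+\bar y_p>s$. Equivalently, either $x_p>\beta$, or both $x_p>\alpha$ and $x_p+y_p>s$.*

*(b) For type B, we have*
$$(\bar x_p+\bar y_p-s)_+=\big(\min\{x_p,x_t\}+\min\{y_p,y_t\}-s\big)_+,$$
*and $p$ is a user if and only if $x_p>\alpha$, $y_p>\beta$ and $x_p+y_p>s$.*

**Proof.** For both types, $\alpha-x_f=(a-b+c)/2>0$.

For type A we also have $x_t-\beta=(a-b-c)/2>0$. Thus the number $s-\bar y_p=\min\{\beta,\max\{\alpha,s-y_p\}\}$ lies strictly between $x_f$ and $x_t$, and $\bar x_p$ exceeds it exactly when $x_p$ does.

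For type B we have $\beta-y_f=(b-a+c)/2\ge0$. If $x_p<x_f$ or $y_p<y_f$, both sides of the identity vanish, because $x_f+y_t\le s$ and $x_t+y_f\le s$. Otherwise they agree by definition. The description of the users follows from $x_t+y_t>s$. $\square$

A user set is therefore determined by a symmetry, a type and three ranks. Over all highways, lengths and speeds, there are $O(n^3)$ user sets.

We now show that the signatures we need lie on two monotone surfaces that do not depend on $c$. Call an optimal highway *extreme* if no translation of it to the left, and no translation downwards, is optimal. Every optimal highway has an extreme translate: its optimal translates form a compact set, and we take one that minimizes $x_f+y_f$.

Order $\mathbb R^3$ by

$$(\alpha,\beta,s)\preceq(\alpha',\beta',s')\iff\alpha\ge\alpha',\quad\beta\ge\beta',\quad s\le s'.$$

A set $U\subseteq\mathbb R^3$ is an *upper set* if $z\in U$ and $z\preceq z'$ imply $z'\in U$.

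**Lemma 2.3.** *There are upper sets $U_A$ and $U_B$, depending only on the weighted set $S$ and on $\ell$, with the following property. Let $(\alpha,\beta,s)$ be the signature of a highway that is extreme for some $c$, and let $U$ be the set corresponding to its type. Then*

$$(\alpha,\beta,s)\in U\qquad\text{and}\qquad(\alpha,\beta,s')\notin U\ \text{ for all } s'<s.$$

**Proof.** We use a standard fact on monotone minimizers (see Topkis [10]). Let $g_1,g_2:\mathbb R\to\mathbb R$ be continuous functions that tend to $+\infty$ in both directions.

> $(\ast)$ If $g_2-g_1$ is nondecreasing, then the smallest minimizer of $g_2$ is at most that of $g_1$.

Indeed, if $r$ minimizes $g_1$ and $r'>r$, then $g_2(r')-g_2(r)\ge g_1(r')-g_1(r)\ge0$.

*Type A.* A vertical translation preserves $\alpha$ and $\beta$. If it changes $s$ to $\sigma$, the new endpoints have $y_f=\sigma-\beta$ and $y_t=\sigma-\alpha$. As $\sigma$ grows, the travel time of a client below both endpoints increases at unit rate, and that of a client above both decreases at unit rate. By Lemma 2.2(a), a client with $y_f<y_p<y_t$ has rate $+1$ if $x_p+y_p>\sigma$, and rate $-1$ if $x_p+y_p<\sigma$.

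Up to an additive constant, the cost is thus the continuous piecewise linear function $\Gamma_{\alpha,\beta}(\sigma)$ that vanishes at $0$ and has slope

$$2\,w\big(\{p:\ y_p<\sigma-\beta,\ \text{ or }\ y_p<\sigma-\alpha\text{ and }x_p+y_p>\sigma\}\big)-w(S).\tag{2}$$

We use (2) to define $\Gamma_{\alpha,\beta}$ for all real $\alpha,\beta$. This function tends to $+\infty$ in both directions. Let $\sigma(\alpha,\beta)$ be its smallest minimizer. The slope (2) is nonincreasing in $\alpha$ and $\beta$, so by $(\ast)$ the function $\sigma(\alpha,\beta)$ is nondecreasing in both. Hence

$$U_A=\{(\alpha,\beta,s):\ s\ge\sigma(\alpha,\beta)\}$$

is an upper set. An extreme highway has $s=\sigma(\alpha,\beta)$, which proves the claim for type A.

*Type B.* Here $z=(\alpha,\beta,s)$ determines the entrance, $t=(s-\beta,s-\alpha)$. Translate the highway horizontally so that the entrance has abscissa $\xi$. This preserves $y_t$ and $\beta$, and replaces $s$ by $\xi+\beta$. By (1) and Lemma 2.2(b), the new cost is a constant plus

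$$H_{z,a}(\xi)=\sum_{p\in S}w_p\Big(|\xi-a-x_p|-2\big(r_p(z)-(\xi-x_p)_+\big)_+\Big),\tag{3}$$

where $r_p(z)=\min\{y_p,s-\alpha\}-\beta$.

We use (3) to define $H_{z,a}$ for all $z\in\mathbb R^3$ and $a\ge0$. This function tends to $+\infty$ in both directions. Let $\xi(z,a)$ be its smallest minimizer. Away from its breakpoints, its slope is

$$2\,w(\{p:x_p<\xi-a\})+2\,w(\{p:x_p<\xi<x_p+r_p(z)\})-w(S).$$

Each $r_p$ is nondecreasing with respect to $\preceq$. The slope is therefore nondecreasing in $z$ and nonincreasing in $a$. By $(\ast)$,

$$z'\preceq z\ \text{ and }\ a'\ge a\quad\Longrightarrow\quad\xi(z',a')\ge\xi(z,a).\tag{4}$$

Vertical translations are described by exchanging $x$ with $y$, $\alpha$ with $\beta$, and $a$ with $b$ in (3). The corresponding smallest minimizer $\eta(z,b)$ satisfies the analogue of (4).

Let $U_B$ be the set of all $z=(\alpha,\beta,s)$ for which there exist $a,b\ge0$ with

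$$a^2+b^2=\ell^2,\qquad\xi(z,a)\le s-\beta,\qquad\eta(z,b)\le s-\alpha.\tag{5}$$

When $z$ increases, the left sides of the two inequalities do not increase and their right sides do not decrease. Hence $U_B$ is an upper set.

An extreme highway with signature $z$ and $t-f=(a,b)$ satisfies both inequalities with equality, so $z\in U_B$. Suppose that $z'=(\alpha,\beta,s')$, with $s'<s$, satisfies (5) for some $(a',b')$. The nonnegative vectors $(a,b)$ and $(a',b')$ have the same length, so $a'\ge a$ or $b'\ge b$. In the first case, (4) gives

$$\xi(z',a')\ge\xi(z,a)=s-\beta>s'-\beta.$$

In the second case, we obtain $\eta(z',b')>s'-\alpha$ in the same way. Both contradict (5). $\square$

**Theorem 2.4.** *For any $n$ weighted clients and any fixed length, there is a complete family of $O(n^2)$ sets. Consequently, the AFHL-problem has a solution with $O(n^2)$ intervals.*

**Proof.** Let $\rho$ bound the absolute values of the coordinates of the clients. The endpoints of an optimal highway have coordinates of absolute value at most $\rho+\ell$, since otherwise a small translation would bring both endpoints closer to every client. The entries of its signature thus have absolute value less than $4(\rho+\ell)$.

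Fix a symmetry and a type, and let $U$ be the corresponding upper set. Let $e_0<\dots<e_m$ be the distinct numbers among $\pm4(\rho+\ell)$ and $x_p$, $y_p$, $x_p+y_p$ for $p\in S$. Then $m\le3n+1$. For $0\le i,j,k<m$, define the *cell*

$$[e_i,e_{i+1})\times[e_j,e_{j+1})\times[e_k,e_{k+1}).$$

The inequalities in $\alpha,\beta,s$ of Lemma 2.2 select the same subset of $S$ at all points of a cell. We call it the *set of the cell*.

For $0\le i,j\le m$, let $K(i,j)$ be the smallest $k$ with $(e_i,e_j,e_k)\in U$, or $m+1$ if there is none. Since $U$ is an upper set, $K$ is nondecreasing in both arguments. A cell is *active* if

$$K(i,j)-1\le k\le K(i+1,j+1).$$

The cell containing the signature $(\alpha,\beta,s)$ of an extreme highway is active. First, $(\alpha,\beta,s)\preceq(e_i,e_j,e_{k+1})$, and so $K(i,j)\le k+1$. Second, if $k'=K(i+1,j+1)$ were smaller than $k$, we would have $(\alpha,\beta,e_{k'})\in U$ with $e_{k'}<s$, contrary to Lemma 2.3.

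The number of active cells is at most

$$\sum_{0\le i,j<m}\big(K(i+1,j+1)-K(i,j)+2\big)\le(2m-1)(m+1)+2m^2.$$

Here, as in Knuth's analysis of optimal search trees [9], the differences telescope along each of the $2m-1$ diagonals.

The sets of the active cells, over the eight symmetries and the two types, together with the empty set, form a complete family. The last assertion follows from Lemma 2.1. $\square$

## 3 The algorithm

We work in the real RAM with square roots. The algorithm first finds the active cells, and then computes $C_T$ and $h_T$ for the set $T$ of each of them. The clients are sorted by each coordinate in advance.

### 3.1 Finding the active cells

We use the following result of Frederickson and Johnson [8]. Consider a matrix with $O(n)$ rows and columns, all of them sorted, whose entries can be evaluated in constant time. Then the entry of any given rank can be found in $O(n)$ time.

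**Lemma 3.1.** *Membership of a point $z$ in $U_A$ or in $U_B$ can be decided in $O(n\log n)$ time. All active cells can be listed in $O(n^3\log n)$ time.*

**Proof.** For $U_A$, we sort the at most $3n$ breakpoints of (2) and scan them to find $\sigma(\alpha,\beta)$.

For $U_B$, put $\xi_0=s-\beta$. Let $\mu_-(a)$ and $\mu_+(a)$ be the minima of $H_{z,a}$ on $(-\infty,\xi_0]$ and on $[\xi_0,\infty)$, respectively. Then

$$\xi(z,a)\le\xi_0\iff\mu_-(a)\le\mu_+(a).\tag{6}$$

Both minima are continuous in $a$. By (4), the values $a\in[0,\ell]$ that satisfy (6) form either the empty set or an interval $[0,a^*]$. Define $b^*$ in the same way for vertical translations. Then $z\in U_B$ if and only if both numbers exist and $(a^*)^2+(b^*)^2\ge\ell^2$. We show how to compute $a^*$.

By (3), $H_{z,a}(\xi)$ is the sum of a piecewise linear function of $\xi-a$, with breakpoints $x_p$, and a piecewise linear function of $\xi$ with at most $2n$ breakpoints. Let $E$ consist of the latter breakpoints and $\xi_0$, and sort it. For a given $a$, we can test (6) in $O(n)$ time by merging $E$ with the numbers $x_p+a$ and scanning the result. We first test $a=0$ and $a=\ell$. It remains to treat the case in which only the first test succeeds.

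The merged order changes only at the values $a=e-x_p$, with $e\in E$ and $p\in S$. These values form a sorted matrix. A binary search on their ranks uses $O(\log n)$ selections and tests. It yields a closed subinterval of $[0,\ell]$ that contains $a^*$ and has none of these values in its interior.

On this subinterval the merged order is fixed, and the value of $H_{z,a}$ at each point of the merged list is an affine function of $a$. One scan finds all these functions. Hence $\mu_-$ and $\mu_+$ are lower envelopes of $O(n)$ known lines. We construct and compare the two envelopes in $O(n\log n)$ time, which gives $a^*$.

Finally, for a fixed $i$ the sequence $K(i,0),\dots,K(i,m)$ is nondecreasing. It can be found with $O(n)$ membership tests, each of which advances either $j$ or $k$. The whole table takes $O(n^2)$ tests, and the active cells are read from it. $\square$

### 3.2 Locating the highway for a given set of users

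**Lemma 3.2.** *For any $T\subseteq S$, both $C_T$ and $h_T$ can be computed in $O(n)$ time.*

**Proof.** For real $a$, let

$$P(a)=\min_{\xi}\Big(\sum_{p\notin T}w_p|x_p-\xi|+\sum_{p\in T}w_p|x_p-\xi-a|\Big),$$

and define $Q(b)$ in the same way with the ordinates. If $T=\emptyset$ or $T=S$, these functions are constant and weighted medians solve the problem.

Otherwise, $P$ is the infimal convolution of two convex piecewise linear functions whose breakpoints are already sorted. We start from their minimizers and, on each side, merge their pieces in order of slope until an unbounded piece is reached. This gives in linear time the $O(n)$ pieces of $P$ and a minimizing $\xi$ along each piece. The same holds for $Q$.

Now $C_T$ is the minimum of $P(a)+Q(b)$ on the circle $a^2+b^2=\ell^2$. The breakpoints cut the circle into $O(n)$ arcs, which we obtain in order by merging in each quadrant. On each arc the objective is affine in $(a,b)$ and is minimized in constant time. $\square$

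**Theorem 3.3.** *The AFHL-problem can be solved in $O(n^3\log n)$ time. Afterwards, an optimal highway and its cost can be reported for any given speed in $O(\log n)$ time.*

**Proof.** List the active cells by Lemma 3.1. There are $O(n^2)$ of them, so building their sets and applying Lemma 3.2 to these sets and to the empty set takes $O(n^3)$ time. Then compute the lower envelope of the lines $C_T+c\,w(T)$ in $O(n^2\log n)$ time. By Lemma 2.1, its pieces over $(0,\ell]$ give the required intervals through $v=\ell/c$. A query is a binary search among them. $\square$

## 4 Worst-case examples

Both lower bounds come from one construction. Let $R\ge1$, $N\ge100R$ and $R_0\in\{0,R\}$. We call a highway *standard* if

$$f=(-u_0,0),\qquad t=(N+u_1,N+u_2),\qquad|u_0|\le R_0,\quad|u_1|,|u_2|\le R.$$

We consider riding times $c=N+\gamma$ with $|\gamma|\le R$, and we define $X,Y,Z$ by

$$u_0=X+Y+\gamma,\qquad u_1=Y+Z,\qquad u_2=X+Z.\tag{7}$$

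Geometrically, the three pieces separating users from walkers lie on the lines $x=N/2-X$, $y=N/2-Y$ and $x+y=3N/2+Z$.

The *margin* of a client $p$ is $\|p-f\|_1-\|p-t\|_1-c$, so the users are the clients of positive margin. Two highways $(f,t)$ and $(f',t')$ are *close* if $\|f-f'\|_1+\|t-t'\|_1\le1/10$. In that case the two margins of any client differ by at most $1/10$.

**Lemma 4.1.** *Let $g_0,g_1,g_2:[-R,R]\to\mathbb R$ and $g_3,g_4,g_5:\mathbb R\to\mathbb R$ be convex piecewise linear functions with $q$ breakpoints in total, all in $[-R,R]$. Put*

$$\Psi=g_0(u_0)+g_1(u_1)+g_2(u_2)-g_3(X)-g_4(Y)-g_5(Z).$$

*Fix finitely many pairs $(\ell,c)$, each having $|c-N|\le R$ and admitting a standard highway of length $\ell$. There is a set of at most $q+10$ weighted clients such that:*

*(a) For each of these pairs, every optimal highway is close to a minimizer of $\Psi$ among the standard highways of length $\ell$.*

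*(b) For each breakpoint $r$ of $g_3$, $g_4$ or $g_5$, some client has margin $2(X-r)$, $2(Y-r)$ or $2(r-Z)$, respectively, on all standard highways.*

**Proof.** Let $|r|\le R$. On standard highways, direct substitution gives the following table. Travel times are shown up to an affine function of $(u_0,u_1,u_2,\gamma)$.

| Client | Behaviour | Travel time |
|---|---|---|
| $(-r,0)$ | walks | $\lvert u_0-r\rvert$ |
| $(N+r,\ N+R)$ | rides | $\lvert u_1-r\rvert$ |
| $(N+R,\ N+r)$ | rides | $\lvert u_2-r\rvert$ |
| $(N/2-r,\ 2N)$ | margin $2(X-r)$ | $-\lvert X-r\rvert$ |
| $(2N,\ N/2-r)$ | margin $2(Y-r)$ | $-\lvert Y-r\rvert$ |
| $(3N/4+r,\ 3N/4)$ | margin $2(r-Z)$ | $-\lvert Z-r\rvert$ |

A convex piecewise linear function is an affine function plus a positive combination of the functions $|\cdot-r|$ at its breakpoints. Hence one suitably weighted client per breakpoint produces the cost $\Psi$ plus an affine function, and (b) holds.

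We cancel the linear term in $u_0$ with clients at $(\pm R,0)$. We cancel the linear terms in $u_1,u_2$ with clients at the four points $(N\pm R,N\pm R)$. Clients of weight zero are omitted, and coincident clients are merged. On standard highways, the cost $\Phi^0$ of the clients placed so far is $\Psi$ plus a function of $\gamma$ alone.

It remains to exclude the other highways. Let $p_\pm=(\pm R_0,0)$, $q_+=(N+R,N+R)$ and $q_-=(N-R,N-R)$. For an arbitrary highway, write $d(p)$ for the travel time of $p$, and put

$$\Lambda=2d(p_+)+2d(p_-)+d(q_+)+d(q_-).$$

Standard highways have $\Lambda=\Lambda_0:=2c+4R_0+4R$. We claim that all others have $\Lambda>\Lambda_0$.

Assume that $\Lambda\le\Lambda_0\le2c+8R$. If $p_+$ and $q_+$ both walk, then $d(p_+)+d(q_+)\ge2N-3R>c+8R$. Otherwise this sum is still at least $c$. The same holds for $p_-$ and $q_-$. It follows that $d(p_+)+d(p_-)\le8R<c$, so $p_+$ and $p_-$ walk. Then $q_+$ and $q_-$ must both ride. The triangle inequality now gives $\Lambda\ge\Lambda_0$. Equality forces $f$ to lie on the segment $p_-p_+$, and $t$ to lie in the square with diagonal $q_-q_+$. This proves the claim.

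Add $p_\pm$ with weight $2M$ each and $q_\pm$ with weight $M$ each, so that the total cost is $\Phi^0+M\Lambda$. Fix one of the pairs $(\ell,c)$. Let $h_M$ be any optimal highway, and let $h_0$ minimize $\Psi$ among the standard highways of length $\ell$. Comparing their costs gives

$$\Phi^0(h_M)\le\Phi^0(h_0),\qquad\Lambda(h_M)\le\Lambda_0+\Phi^0(h_0)/M.$$

Thus the highways $h_M$ remain bounded as $M\to\infty$, and each accumulation point is a standard minimizer of $\Psi$. Since there are finitely many pairs, (a) holds for all sufficiently large $M$. $\square$

For a finite set $I\subset\mathbb R$, let

$$\varphi_I(r)=\max_{i\in I}(2ir-i^2)=r^2-\operatorname{dist}(r,I)^2.$$

This function is convex and piecewise linear. Its breakpoints are the midpoints between consecutive elements of $I$.

### 4.1 Varying the speed

**Theorem 4.2.** *For every integer $m\ge2$ there are $O(m)$ weighted clients, a length $\ell$ and $m^2$ speeds such that no highway is optimal at two of these speeds. Moreover, optimal highways at two different speeds of this list have different user sets.*

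**Proof.** Take $R=m^2$, $R_0=0$, $N=100R^2$ and $\ell=\sqrt2N$. Let $I=\{0,1,\dots,m-1\}$ and $J=\{0,m,\dots,(m-1)m\}$. For each $(i,j)\in I\times J$ we use $\gamma=-(i+j)$. These values give $m^2$ different speeds $\ell/(N+\gamma)\ge\sqrt2$.

Put $\tau=u_1+u_2$. By (7), $X+Y=-\gamma$ and $Y-X=u_1-u_2$. A standard highway has length $\ell$ exactly when $2N\tau+u_1^2+u_2^2=0$, that is, when

$$-4N\tau=\tau^2+(Y-X)^2.\tag{8}$$

In that case $|\tau|\le R^2/N=1/100$.

Choose $g_1(r)=g_2(r)=-4Nr$, $g_3=2\varphi_I$, $g_4=2\varphi_J$ and $g_0=g_5=0$. By (8), standard highways of length $\ell$ satisfy

$$\Psi=-\gamma^2+\tau^2+2\operatorname{dist}(X,I)^2+2\operatorname{dist}(Y,J)^2.$$

Fix $(i,j)$. For $X=i$ and $Y=j$, equation (8) has a root $\tau\in[-1,0]$. This root defines a standard highway of length $\ell$ with $\Psi\le-\gamma^2+10^{-4}$. At every minimizer of $\Psi$, therefore, $X$ and $Y$ are within $1/100$ of some $i'\in I$ and $j'\in J$. From $X+Y=i+j$ we get $i'+j'=i+j$. By uniqueness of the representation in base $m$, we have $(i',j')=(i,j)$.

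Apply Lemma 4.1. At the speed associated with $(i,j)$, every optimal highway has $x_t-y_t$ within $0.12$ of $j-i$. The $m^2$ integers $j-i$ are distinct, which proves the first assertion.

The breakpoints of $g_3$ and $g_4$ are at distance at least $1/2$ from $I$ and $J$, respectively. Hence, at an optimal highway, the client of a breakpoint $r$ of $g_3$ is a user exactly when $r<i$. The client of a breakpoint $r$ of $g_4$ is a user exactly when $r<j$. The user set thus determines $(i,j)$. $\square$

### 4.2 Varying the length

In the proof of Lemma 2.3, the length was used only to conclude that $a'\ge a$ or $b'\ge b$. This step fails when highways of different lengths are compared, and the quadratic bound fails with it.

**Theorem 4.3.** *Let $v=\sqrt2$. For every integer $m\ge2$ there are $O(m)$ weighted clients and $m^3$ lengths such that optimal highways for two different lengths of this list have different user sets.*

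**Proof.** Take $R=R_0=10m$, $L=2R+1$ and $N=\varepsilon^{-2}$, where $\varepsilon>0$ is sufficiently small. The constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ below depend only on $m$.

We consider lengths $\ell=\sqrt2(N+\gamma)$ with $|\gamma|\le R$, so that $c=N+\gamma$. A standard highway has length $\ell$ exactly when

$$(N+u_0+u_1)^2+(N+u_2)^2=2(N+\gamma)^2.\tag{9}$$

Put $D=X+Y+Z$. Expanding (9) and using (7), we obtain

$$u_0+u_1+u_2=2\gamma+O(\varepsilon^2),\qquad\gamma=2D+O(\varepsilon^2).\tag{10}$$

If $\gamma=2D$ exactly, then $(u_0,u_1,u_2)=(3D-Z,\ D-X,\ D-Y)$, and expansion gives the identity

$$u_0^2+3u_1^2+3u_2^2-3X^2-3Y^2-Z^2=9D^2.\tag{11}$$

Thus the left side of (11) is almost constant on the standard highways of a given length. We replace its six squares by piecewise linear functions that break this tie.

Let $A_0=\mathbb Z$, $A_1=(1+\varepsilon)\mathbb Z$ and $A_2=(1+L\varepsilon)\mathbb Z$. For $\nu=0,1,2$, let $\psi_\nu$ be the piecewise linear interpolant of $r^2$ at the points of $A_\nu$, restricted to $[-R,R]$. It is convex and has $O(m)$ breakpoints. If $r$ lies between consecutive points $r^-$ and $r^+$ of $A_\nu$, then

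$$\delta_\nu(r):=\psi_\nu(r)-r^2=(r-r^-)(r^+-r)\ge\tfrac12\operatorname{dist}(r,A_\nu).\tag{12}$$

With $I=\{0,\dots,m-1\}$, choose

$$(g_0,\dots,g_5)=(\psi_0,\ 3\psi_1,\ 3\psi_2,\ 3\varphi_I,\ 3\varphi_I,\ \varphi_I).$$

By (10) and (11), standard highways of length $\ell$ satisfy $\Psi=\frac94\gamma^2+\Delta+O(\varepsilon^2)$, where

$$\Delta=\delta_0(u_0)+3\delta_1(u_1)+3\delta_2(u_2)+3\operatorname{dist}(X,I)^2+3\operatorname{dist}(Y,I)^2+\operatorname{dist}(Z,I)^2.$$

All six terms of $\Delta$ are nonnegative.

For $(i,j,k)\in I^3$, consider the point

$$u^*=\big(3i+3j+2k,\ \ (1+\varepsilon)(j+k),\ \ (1+L\varepsilon)(i+k)\big)\in A_0\times A_1\times A_2,$$

and use the length given by $\gamma=(u_0^*+u_1^*+u_2^*)/2$. At $u^*$, equations (7) give $(X,Y,Z)=(i,j,k)+O(\varepsilon)$, and so $\Delta=O(\varepsilon^2)$. Solving (9) for $u_0$, with $u_1=u_1^*$ and $u_2=u_2^*$, gives $u_0=u_0^*+O(\varepsilon^2)$. This is a standard highway of length $\ell$, and it still has $\Delta=O(\varepsilon^2)$.

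Consequently, every standard minimizer $u=(u_0,u_1,u_2)$ of $\Psi$ for this length has $\Delta=O(\varepsilon^2)$. By (12), the point $u'$ of $A_0\times A_1\times A_2$ nearest to $u$ is within $O(\varepsilon^2)$ of it. Write

$$u'-u^*=\big(n_0,\ (1+\varepsilon)n_1,\ (1+L\varepsilon)n_2\big),$$

where the $n_\nu$ are integers with $|n_\nu|\le2R$. By (10),

$$(n_0+n_1+n_2)+\varepsilon(n_1+Ln_2)=O(\varepsilon^2).$$

For small $\varepsilon$, both integers in parentheses must vanish. Since $|n_1|<L$, this forces $n_2=n_1=n_0=0$. Hence $u=u^*+O(\varepsilon^2)$, and every minimizer has $(X,Y,Z)=(i,j,k)+O(\varepsilon)$.

Fix $\varepsilon$ so that the last error is less than $1/10$ in each coordinate for all triples, and apply Lemma 4.1. The breakpoints of $g_3,g_4,g_5$ are $\frac12,\frac32,\dots,m-\frac32$. At an optimal highway, the three clients of a breakpoint $r$ are users exactly when $r<i$, $r<j$ and $r>k$, respectively. The user set therefore determines $(i,j,k)$. $\square$

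By Lemma 2.2 there are only $O(n^3)$ user sets altogether, so this bound is also tight.

## 5 Concluding remarks

The experiments of [2] suggested that the length of a highway affects the solution more than its speed does. Counted in user sets, this holds in the worst case for weighted clients, with bounds $\Theta(n^3)$ and $\Theta(n^2)$. The speed alone can nevertheless force quadratically many changes of location.

Three questions remain open. First, the output of the AFHL-problem has quadratic size, while our algorithm takes $O(n^3\log n)$ time. Second, our examples use weights of very different magnitudes, and we do not know the right bounds when the ratios between weights are bounded. Third, Theorem 4.3 is proved only for $v=\sqrt2$, and it would be interesting to decide whether it holds at every speed.
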